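# Aggregate Shocks and the Instability of Mixed Equilibria in Population Games

Claude

*Autonomous unpublished manuscript*

Arieli and Young (2016) showed that aggregate shocks, which intermittently block switches between pairs of strategies, make better reply learning fast in generic weakly acyclic games. We ask what the same shocks do to mixed equilibria. For almost every finite game and every responsive revision protocol, they make every mixed equilibrium repelling, however rare and brief the interruptions are. It follows that convergence is fast if and only if the population game is weakly acyclic for all large population sizes. In particular, the shocks destroy fast convergence in generic zero-sum games without a saddle point. We also identify when this cost can be avoided. Suppose that the probability of a switching cost below $g$ is of order $g^\kappa$ for small $g$. In generic zero-sum games with a fully mixed equilibrium, convergence is fast if $\kappa>2$ and is not fast if $\kappa<2$. Both outcomes occur at $\kappa=2$.

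KEYWORDS: Population games, aggregate shocks, mixed equilibrium, convergence time.

## 1. OVERVIEW

A POPULATION CAN APPROACH NASH EQUILIBRIUM by finding a sequence of better replies that ends at a strict equilibrium, or by oscillating around a mixed equilibrium with decreasing amplitude. The dynamic of Smith (1984), in which agents switch at rates proportional to the gain, can do both. It converges in every two-player zero-sum game (Hofbauer and Sandholm (2009)). In weakly acyclic games it may need a time that is exponential in the population size, but Arieli and Young (2016), henceforth AY, found a remedy. If aggregate shocks occasionally block all switches from one strategy to another, the convergence time is generically bounded in the population size.

Does this remedy damage the other route to equilibrium? One might expect that it does not. The shocks never cause a mistake, they leave every equilibrium at rest, and on average they only slow the dynamic by a constant factor.

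Earlier results on the fragility of mixed equilibria do not settle the question. Under the multipopulation replicator dynamic, only strict equilibria are asymptotically stable (Ritzberger and Weibull (1995)). Analogous results hold for regularized learning with noisy payoffs (Giannou, Vlatakis-Gkaragkounis, and Mertikopoulos (2021), Cauvin, Legacci, and Mertikopoulos (2025)). In those models, mixed equilibria are not asymptotically stable even without noise, and the noise remains active at equilibrium. Here a mixed equilibrium may be globally stable without shocks, and the noise vanishes there.

The closest mathematical work concerns random switching between vector fields with a common zero. For twice differentiable fields, Benaïm and Strickler (2019) reduce stability to the signs of the growth rates of the linearized system. Hening and Strickler (2019) prove instability for switching between two planar centers. These results do not apply here, because the fields have a kink at every mixed equilibrium. Moreover, our main task is to determine the sign of the growth rate, in any dimension and from every initial state.

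We obtain three results. Theorem 1 shows that, in almost every game, the shocks push the process away from all mixed equilibria, including those with unused strategies. This holds for every responsive protocol and for every frequency and mean duration of the interruptions.

Theorem 2 turns the sufficient condition of AY into a characterization. Fast convergence is equivalent to weak acyclicity of the population game for all large population sizes $N$. When this condition fails, there is an initial state from which the expected deviation from equilibrium stays bounded away from zero for a time that grows at least like a power of $N$. Thus in Matching Pennies the comparison made by AY is reversed: convergence is fast with idiosyncratic shocks alone, and slow once aggregate shocks are added.

Theorem 3 traces the instability to agents with very small switching costs. If the density of these costs vanishes at zero like a power greater than one, then a single protocol converges fast in both weakly acyclic and zero-sum games. This threshold is sharp.

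The central argument uses volume preservation. Furstenberg (1963) showed that random products of volume-preserving matrices typically grow exponentially, and Virtser (1979) derived such growth from the contraction of averaged unitary operators. We adapt the latter idea to nonlinear, nonsmooth maps. A weighted version of the estimate covers cases in which the linearized system vanishes altogether.

Sections 2 and 3 describe the model. Sections 4, 5, and 6 present the three theorems, and Section 7 concludes. The remaining proofs are in the appendices.

## 2. PRELIMINARIES

### 2.1. *Nash Population Games*

Let $G$ be a finite game with at least two players $p$ and strategy sets $S^p$. A *state* is a point $x\in\chi=\prod_p\Delta(S^p)$. In the population game $G^N$, each player is replaced by $N$ agents, and the state space $\chi^N$ consists of the states whose coordinates are multiples of $1/N$. The expected payoff $u_i^p(x)$ of strategy $i\in S^p$ does not depend on $x^p$. The *deviation* from equilibrium is
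$$d(x)=\max_p\Big[\max_i u_i^p(x)-\sum_i x_i^pu_i^p(x)\Big].$$
A population *mixes* if it uses at least two strategies. A state is *mixed* if some population mixes and *pure* otherwise. It is *fully mixed* if all strategies are used.

A *channel* is a triple $e=(p,i,j)$ with distinct $i,j\in S^p$. Write $x_e=x_i^p$ for the mass at its source and $g_e(x)=u_j^p(x)-u_i^p(x)$ for its *gain*. Let $\xi_e$ be the vector that transfers one unit of population $p$ from $i$ to $j$.

A *move* is a transition $x\to x+h\xi_e$ with $g_e(x)>0$ and $0<h\le x_e$. A *path* is a finite sequence of moves, and an *$N$-path* is a path within $\chi^N$. A move leaves the payoffs of the moving population unchanged, so an $N$-path is a sequence of better replies by individual agents. The game $G^N$ is *weakly acyclic* if an $N$-path leads from every state of $\chi^N$ to a Nash equilibrium.

### 2.2. *The Notion of Genericity*

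Fix a state $x$. A channel is *inner* if both of its strategies are used at $x$. The state is *balanced* if every inner channel has zero gain. Let $V^p$ be the span of the vectors $\xi_e$ over the inner channels of $p$, let $V=\bigoplus_pV^p$, and let $\ell_e$ be the derivative of $g_e$ at $x$.

**DEFINITION 1:** $G$ is *nondegenerate* if the following hold.

(G1) There are finitely many Nash equilibria. At each of them, unused strategies are strictly suboptimal, and no nonzero $v\in V$ satisfies $\ell_e(v)=0$ for all inner $e$.

(G2) At each mixed balanced state, at least two populations mix. Moreover, if $p$ mixes and $e'$ is a channel of another population, then $\ell_e(\xi_{e'})\ne0$ for some inner channel $e$ of $p$.

Condition (G1) is the regularity condition of Harsanyi (1973), and it makes every pure equilibrium strict. Condition (G2) is a version of the positive impact condition of AY. Matching Pennies satisfies both.

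**PROPOSITION 1:** *Lebesgue almost every game of a given size is nondegenerate, and so is almost every two-player zero-sum game.*

The proof is in Appendix C.

## 3. THE ADAPTIVE DYNAMIC

A *revision protocol* assigns to each channel $e=(p,i,j)$ a switch rate
$$\rho_e(x)=R_e\big(u_i^p(x),u_j^p(x)\big).$$
Here $R_e:\mathbb R^2\to\mathbb R_+$ is Lipschitz, and is positive exactly when its second argument exceeds its first. The protocol is *responsive* if $\rho_e\ge\lambda[g_e]_+$ on $\chi$ for all $e$ and some $\lambda>0$. The Smith protocol is the case of equality.

Each channel is either open, $\alpha_e(t)=1$, or closed, $\alpha_e(t)=0$. These *aggregate shocks* are independent across channels. Each is redrawn at Poisson rate $\nu>0$, and equals 1 with probability $a\in(0,1)$ at each draw. AY take $\nu=1$ and $a=1/2$. Nothing below changes if a channel shares its shock with the reverse channel, since at most one of the two has a positive rate.

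The process $X^N(t)$ jumps from $x$ to $x+\xi_e/N$ at rate $N\alpha_e(t)x_e\rho_e(x)$. Its large population limit, driven by the same shocks, is
$$\dot z=\sum_e\alpha_e(t)\,b_e(z),\qquad b_e(x)=x_e\rho_e(x)\xi_e.\tag{1}$$
All statements below hold for every initial value of the shocks. The letters $c$ and $C$ denote positive constants that may change from line to line, and $|\cdot|$ is the Euclidean norm.

The fields $b_e$ are Lipschitz and vanish at every Nash equilibrium $x^*$. Hence, for some $\Lambda$,
$$\exp(-\Lambda t)|z(0)-x^*|\le|z(t)-x^*|\le\exp(\Lambda t)|z(0)-x^*|.\tag{2}$$
We use the following variant of the approximation of Benaïm and Weibull (2003). It is proved in Appendix A.

**LEMMA 1:** *For every $T$ there is a constant $C_T$ such that, if $X^N(0)=z(0)=x$, $x^*$ is a Nash equilibrium, and $t\le T$, then*
$$E|X^N(t)-z(t)|\le C_T\sqrt{|x-x^*|/N}.$$

**DEFINITION 2** (AY): Convergence is *fast* if, for every $\varepsilon>0$, there are $L_0$ and $N_0$ such that
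$$\frac1L\int_0^LE\,d(X^N(t))\,dt\le\varepsilon\tag{3}$$
for all $L\ge L_0$, all $N\ge N_0$, and all initial conditions.

## 4. THE INSTABILITY OF MIXED EQUILIBRIA

Let $r(x)$ be the distance from $x$ to the set of mixed Nash equilibria.

**THEOREM 1:** *Let $G$ be a nondegenerate game with a mixed equilibrium, and let the protocol be responsive. There are $\theta,\gamma,C>0$ such that, for every initial state $x$ with $r(x)>0$ and every $t\ge0$,*
$$E\big[r(z(t))^{-\theta}\big]\le C\big(1+\exp(-\gamma t)\,r(x)^{-\theta}\big).\tag{4}$$
*If $x\in\chi^N$, then for every $s>0$,*
$$\mathbb P\big(r(X^N(t))\le s\big)\le C\,r(x)^{-\theta}\big(s^\theta+(1+t)N^{-\theta}\big).\tag{5}$$

Thus an initial discrepancy $r$ grows to a fixed size in time $O(\log(1/r))$. By Fatou's lemma, $z(t)$ converges to a mixed equilibrium with probability zero unless it starts there. Some dependence on $t$ in (5) is unavoidable, because a mixed equilibrium that lies in $\chi^N$ is absorbing.

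### 4.1. *Proof Outline of Theorem 1*

A population does not affect its own payoffs. Near a mixed equilibrium, opening one inner channel therefore slides the state along parallel lines, at a speed that is constant on each line to first order. Such a map preserves volume.

We show that an average of these maps strictly reduces the $L^2$ norm of every density. A distribution with a bounded density must then spread out exponentially fast. Next we show that the random opening times create such a density from every initial point, at the scale of its distance from equilibrium. Together these facts give a drift inequality for a negative power of the distance. This inequality survives both the second order terms and the finiteness of the population.

### 4.2. *Proof of Theorem 1*

Fix a mixed equilibrium $x^*$, and define inner channels, $V$, and $\ell_e$ at $x^*$. Put $m=\dim V$, so that $m\ge2$. Call a channel *outer* if its source is unused. The remaining channels lead from used to unused strategies, and have rate zero near $x^*$.

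Let $Y$ be the span of all the $\xi_e$, and let
$$W=\{y\in Y:\ell_e(y)=0\text{ for all inner }e\}.$$
The inner $\ell_e$ span a space of dimension at most $m$, so (G1) gives $Y=V\oplus W$. Write $y=v+w$ accordingly. The coordinates of $y$ on unused strategies are those of $w$, and they determine $w$.

Let $\hat u_i^p(y)$ be the first order Taylor polynomial of $u_i^p(x^*+y)$. For an inner channel $e=(p,i,j)$, put
$$\sigma_e(y)=x_e^*\max\big\{R_e(\hat u_i^p(y),\hat u_j^p(y)),\ \lambda[\ell_e(y)]_+\big\}.$$
This function does not depend on $y^p$. The *local model* is the following equation on all of $Y$:
$$\dot y=\sum_{e\text{ inner}}\alpha_e\sigma_e(y)\xi_e+\sum_{e\text{ outer}}\alpha_e\,y_e\,\rho_e(x^*)\xi_e.\tag{6}$$
Its right side is globally Lipschitz and vanishes at zero. After enlarging $\Lambda$, the bounds (2) therefore hold for $|y(t)|$. Near $x^*$, the right side differs from that of (1) by $O(|y|^2)$. By Grönwall's inequality, for fixed $T$ and small $y(0)=z(0)-x^*$,
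$$|z(T)-x^*-y(T)|\le C_T|y(0)|^2.\tag{7}$$

The outer terms in (6) depend only on $w$. The inner terms lie in $V$, and they have zero divergence in $v$ because $\sigma_e$ is constant in the direction $\xi_e$. Liouville's theorem, which extends to Lipschitz fields by mollification, gives the following property.

(V) *Given the shock path and $w(0)$, the path $w(\cdot)$ is determined, and $v(0)\mapsto v(t)$ is a volume-preserving bijection of $V$.*

A *period* is an interval $[k,k+1]$ with $k$ an integer. It is *idle* if all channels are closed throughout. It is an *$e$-pulse* if all channels are closed, except that $e$ is open on one interior subinterval of length $t\in I=[1/4,1/2]$. Starting from $\alpha=0$, an idle period has positive probability. So does an $e$-pulse, and the density of its duration is bounded above and away from zero on $I$.

**LEMMA 2:** *Let $f\in L^2(\mathbb R)$, let $J$ be an interval of length at most $R$, let $h>0$, and let $K$ be a positive integer. Then*
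$$\int_Jf^2\le\frac2K\int_{\mathbb R}f^2+2K^2\Big(1+\frac Rh\Big)^2\int_{\mathbb R}\big(f(s+h)-f(s)\big)^2ds.$$

PROOF: The intervals $J+k\lceil R/h\rceil h$, $1\le k\le K$, have disjoint interiors. One of them carries at most a fraction $1/K$ of $\int f^2$, and it is reached from $J$ by at most $K(1+R/h)$ translations by $h$. Apply the triangle inequality in $L^2$ and square. *Q.E.D.*

**LEMMA 3:** *There are $C$ and $\beta<1$ with the following property. Start the local model at $v+w$ with $\alpha(0)=0$. For every $w$, every integer $k\ge0$, and all bounded measurable sets $\Omega,\Omega'\subset V$,*
$$\int_\Omega\mathbb P_{v+w}\big(v(k)\in\Omega'\big)\,dv\le C\beta^k\sqrt{\operatorname{vol}\Omega\,\operatorname{vol}\Omega'}.$$

PROOF: Call a period *quiet* if it is idle or is a pulse of an inner channel. During such a period $w$ is constant. Let $\Phi$ be the random map of $V$ produced by a period that is conditioned to be quiet, and put $Q_wf=E[f\circ\Phi]$ for $f\in L^2(V)$. If $\Phi'$ is an independent copy of $\Phi$, then (V) gives
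$$\|f\|^2-\|Q_wf\|^2=\tfrac12E\|f\circ\Phi-f\circ\Phi'\|^2\ge c\,\mathcal D(f),\tag{8}$$
where
$$\mathcal D(f)=\sum_{e\text{ inner}}\int_I\int_V\big(f(v+t\sigma_e(v+w)\xi_e)-f(v)\big)^2dv\,dt.$$
The inequality retains only the event that one period is idle and the other is a pulse.

Reversing a channel changes the sign of $\ell_e$. By (G1), the cones
$$\Gamma_e=\{v\ne0:\ell_e(v)\ge c_0|v|\},\qquad e\text{ inner},$$
therefore cover $V\setminus\{0\}$ for some $c_0>0$. Consider a line in $V$ that is parallel to $\xi_e$ and meets $\Gamma_e$. On this line, $\ell_e$ has a constant value $g>0$, and $\sigma_e(\cdot+w)$ has a constant value of at least $cg$. The line meets $\Gamma_e$ in an interval of length at most $2g/c_0$. Hence Lemma 2 applies to the translation produced by an $e$-pulse, with $R/h\le C$ uniformly in the line, in $w$, and in $t\in I$.

Integrating over lines and durations and summing over $e$, we obtain
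$$\|f\|^2\le(C/K)\|f\|^2+CK^2\mathcal D(f).$$
A large $K$ gives $\mathcal D(f)\ge c\|f\|^2$. By (8), $\|Q_w\|\le\beta_0<1$ for all $w$.

Now condition on which of the first $k$ periods are quiet, and on the shock path in the others. This determines $w(\cdot)$. Quiet periods begin and end at $\alpha=0$, so their shock paths are conditionally independent, with the law used to define $Q_w$. The conditional transition operator of $v$ is thus a product of isometries and of $n_k$ operators of the form $Q_w$, where $n_k$ is the number of quiet periods. By the Cauchy–Schwarz inequality, the integral in the lemma is at most $E[\beta_0^{n_k}]\sqrt{\operatorname{vol}\Omega\,\operatorname{vol}\Omega'}$.

Given the history up to time $2j$, the period $[2j+1,2j+2]$ is quiet with probability at least $c$. Hence $E[\beta_0^{n_k}]\le C\beta^k$ for some $\beta<1$. *Q.E.D.*

The next lemma lets us pass from densities to individual initial states. Its proof, in Appendix A, uses random switching times to create a density, as in Bakhtin and Hurth (2012).

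**LEMMA 4:** *Let $k_0=m+2$. There are $c,C>0$ such that, for every initial condition of the local model with $y(0)\neq0$, there is an event $H$, determined by the shocks on $[0,k_0]$, with the following properties: $\mathbb P(H)\ge c$; $\alpha(k_0)=0$ on $H$; and, for some probability measure $\eta$,*
$$\mathbb P\big(H,\ v(k_0)\in dv,\ w(k_0)\in dw\big)\le C|y(0)|^{-m}\,dv\,\eta(dw).$$

PROOF OF THEOREM 1: *Step 1: Growth in the local model.* Put $r=|y(0)|>0$, and divide time into blocks of length $k_0$. Call a block *successful* if the event $H$ for its initial condition occurs. The index $\zeta$ of the first successful block satisfies $\mathbb P(\zeta>j)\le(1-c)^j$.

By Lemma 4 and (2), the law of $(v,w)$ at time $jk_0$, restricted to $\{\zeta=j\}$, is dominated by
$$C_jr^{-m}\mathbf 1_{\{|v|\le C_jr\}}\,dv\,\eta_j(dw)$$
for some probability measure $\eta_j$. Choose $\delta>0$ with $\beta\exp(\delta m/2)<1$. For integers $T\ge jk_0$, Lemma 3 gives
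$$\mathbb P\big(\zeta=j,\ |y(T)|\le\exp(\delta T)r\big)\le C_j'\big(\beta\exp(\delta m/2)\big)^T.$$
The powers of $r$ have cancelled, so $C_j'$ does not depend on the initial condition. Sum over $j\le j_0$, let $T\to\infty$, and then let $j_0\to\infty$. This shows that
$$\pi_T:=\sup\mathbb P\big(|y(T)|\le\exp(\delta T)|y(0)|\big)\longrightarrow0,$$
where the supremum is over all initial conditions with $y(0)\ne0$.

Take $\theta=1/T$. Since $|y(T)|\ge\exp(-\Lambda T)r$ always,
$$E\big[(|y(T)|/r)^{-\theta}\big]\le\exp(-\delta)+\pi_T\exp(\Lambda).$$
Fix $T\ge2$ so large that the right side is less than 1 for each of the finitely many mixed equilibria.

*Step 2: The limit process.* By (7), $|z(T)-x^*|\ge(1-Cr)|y(T)|$ for small $r$. We use Step 1 near the mixed equilibria and (2) elsewhere. This gives $\beta_1<1$ such that
$$E\big[r(z(T))^{-\theta}\big]\le\beta_1r(x)^{-\theta}+C\qquad\text{whenever }r(x)>0.\tag{9}$$
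Iterating (9), and using (2) between multiples of $T$, proves (4).

*Step 3: Finite populations.* Put $\phi(x)=\max\{r(x),M/N\}^{-\theta}$, with $M$ to be chosen. Suppose that $r=r(x)>M/N$ and $t\le T$. Fix $\epsilon\in(0,1)$. By Lemma 1 and (2), the inequality $r(X^N(t))\ge(1-\epsilon)r(z(t))$ fails with probability at most $C_\epsilon(Nr)^{-1/2}$. Since $\theta\le1/2$, we also have $\phi\le r^{-\theta}(Nr/M)^{1/2}$ everywhere. Therefore
$$E\phi(X^N(t))\le(1-\epsilon)^{-\theta}E\big[r(z(t))^{-\theta}\big]+C_\epsilon M^{-1/2}r^{-\theta}.$$
Choose $\epsilon$ small and then $M$ large. There is then $\beta_2<1$ such that, whenever $r(x)>M/N$,
$$E\phi(X^N(T))\le\beta_2\phi(x)+C,\qquad E\phi(X^N(t))\le C\phi(x)\quad(t\le T).$$

Let $\tau$ be the first $k\ge0$ with $r(X^N(kT))\le M/N$, and put $m_k=E[\phi(X^N(kT));\tau\ge k]$. Then $m_{k+1}\le\beta_2m_k+C$. Since $r(\cdot)$ is bounded, it follows that $m_k\le Cr(x)^{-\theta}$ for all $k$. Also $\mathbb P(\tau=k)\le(M/N)^\theta m_k$. For $kT\le t<(k+1)T$, Markov's inequality gives
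$$\mathbb P\big(r(X^N(t))\le s\big)\le\mathbb P(\tau\le k)+C\max\{s,M/N\}^\theta m_k.$$
This proves (5). *Q.E.D.*

## 5. A CHARACTERIZATION OF FAST CONVERGENCE

**THEOREM 2:** *Let $G$ be nondegenerate and let the protocol be responsive. The following are equivalent:*

*(i) convergence is fast;*

*(ii) $G^N$ is weakly acyclic for all sufficiently large $N$;*

*(iii) from every pure state, a path leads to a strict equilibrium.*

*If these conditions hold, $z(t)$ converges almost surely to a strict equilibrium from every nonequilibrium state. If they fail, there are a pure initial state and constants $\varepsilon,c,\theta>0$ such that*
$$E\,d(X^N(t))\ge\varepsilon\qquad\text{whenever }1+t\le cN^\theta.\tag{10}$$

In particular, whether convergence is fast does not depend on the responsive protocol, on $\nu$, or on $a$.

**COROLLARY 1:** *Consider the Smith protocol in a nondegenerate two-player zero-sum game without a pure equilibrium. Convergence is fast if all channels are permanently open. With aggregate shocks it is not fast, for any $\nu>0$ and $a\in(0,1)$.*

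The second assertion follows from Theorem 2. The first follows from the known stability of the Smith dynamic, as shown in Appendix B.2.

Condition (iii) is strictly weaker than weak acyclicity of $G$. Consider the symmetric game with the following row payoffs, which adds one strategy to a cycle of the kind studied by Shapley (1964):

| | 1 | 2 | 3 | Z |
|---|---|---|---|---|
| **1** | −2 | 0 | 1 | 0 |
| **2** | 1 | −2 | 0 | 0 |
| **3** | 0 | 1 | −2 | 0 |
| **Z** | −1 | −1 | −1 | 10 |

The six profiles of distinct numbered strategies form a cycle that no better reply in $G$ can leave. Populations can leave it. From $(2,1)$, let four fifths of the column agents switch to 3. All row agents can then switch to 1, the remaining column agents to $Z$, all row agents to $Z$, and finally all column agents to $Z$. The other five profiles are symmetric to this one, and every profile outside the cycle leads directly to $(Z,Z)$. All these comparisons are strict, so they persist in nearby nondegenerate games.

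### 5.1. *Proof of Theorem 2*

The sufficiency of (iii) adapts the support reduction and compactness arguments of AY. Its necessity for fast convergence rests on Theorem 1.

For small $\delta>0$, let $\mathcal B$ be the set of states in which, for some strict equilibrium, more than $1-\delta$ of each population plays its equilibrium strategy. These strategies are then the unique best replies. Hence no move leaves $\mathcal B$, and a path leads from each of its states to a strict equilibrium. From a state in $\chi^N$, this can be an $N$-path. The set $\mathcal B$ is open in $\chi$, and $d\le C\delta$ on it.

**LEMMA 5:** *From every state in $\chi^N$, an $N$-path leads to a pure state or to a Nash equilibrium. From every nonequilibrium state in $\chi$, a path leads to a pure state.*

PROOF: We use induction on the number of used strategies. Let $x$ be mixed and not an equilibrium. If $x$ is balanced, move all the mass of some used strategy to a better, unused one. This leaves the number of used strategies unchanged. Gains are affine in the state of each population, so (G2) implies that the new state is unbalanced.

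From an unbalanced state, empty the source of an inner channel $e$ with positive gain. The resulting state $x'$ uses one strategy fewer. These moves preserve $\chi^N$, which proves the first assertion.

For the second, the only obstacle is that $x'$ may be a mixed equilibrium. In that case, stop the last move at $x'-h\xi_e$, with $h>0$ small. By (G2) at $x'$, another population now has an inner channel with positive gain. Empty the source of that channel instead. The resulting state again uses one strategy fewer, and distinct values of $h$ give distinct states. By (G1), we can choose $h$ so that it is not an equilibrium. *Q.E.D.*

**LEMMA 6:** *Suppose that a path leads from $x$ to $\mathcal B$. There are a neighborhood $U$ of $x$ and $T,c>0$ such that, for all large $N$ and every initial state in $U\cap\chi^N$, an $N$-path leads to $\mathcal B$ and $\mathbb P(X^N(T)\in\mathcal B)\ge c$. The same bound holds for $z(T)$ from every state in $U$.*

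PROOF: Describe each move by its channel and by the fraction $q$ of the source that it transfers. The requirements that all gains be positive and that the endpoint lie in $\mathcal B$ survive small changes in the initial state and in the fractions. We may therefore take every $q<1$. Rounding the transferred masses down to multiples of $1/N$ gives the $N$-paths.

Under (1), such a move is produced by opening only its channel, for time $-\log(1-q)/\rho_e$. Let $T$ be the total length of this schedule. With positive probability, the shocks agree with the schedule outside a set of times of any prescribed small measure. By Grönwall's inequality, $z(T)$ then lies in a fixed compact subset of $\mathcal B$, for all initial states near $x$. Lemma 1 transfers the bound to $X^N$. *Q.E.D.*

PROOF OF THEOREM 2: Assume (iii). There are finitely many pure states, so Lemmas 5 and 6 give (ii).

Given $\varepsilon>0$, choose $\delta$ so that $d<\varepsilon/2$ on $\mathcal B$. By Lemma 5, a path leads to $\mathcal B$ from every point of the compact set $\{d\ge\varepsilon/2\}$. Cover this set by finitely many neighborhoods from Lemma 6. Since $\mathcal B$ is absorbing, we obtain common values of $T$ and $c$ for all large $N$. Each visit to the set is followed, with probability at least $c$, by absorption in $\mathcal B$ within time $T$. The expected total time spent in the set is thus at most $T/c$, which gives (i).

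The same bound holds for $z$. Since $d(z(t))$ is Lipschitz in $t$ and $\varepsilon$ is arbitrary, $d(z(t))\to0$ almost surely. So $z(t)$ converges to one of the finitely many equilibria. If $z(0)$ is not an equilibrium, the limit is almost surely strict, by Theorem 1.

Now suppose that (iii) fails at a pure state $x$. Then no path from $x$ meets $\mathcal B$. A mixed state belongs to $\chi^N$ for at most one prime $N$. For all large primes $N$, therefore, no $N$-path leads from $x$ to an equilibrium, and (ii) fails.

Started at $x$, the process $X^N$ never enters $\mathcal B$. If there is no mixed equilibrium, (10) is immediate. Otherwise, (5) provides $s,c>0$ such that $r(X^N(t))>s$ with probability at least $1/2$ whenever $1+t\le cN^\theta$. The deviation is bounded away from zero on the compact set $\{r\ge s\}\setminus\mathcal B$. This proves (10), so (i) fails. *Q.E.D.*

Responsiveness was used only through Theorem 1. The equivalence of (ii) and (iii), and their sufficiency for (i), hold for every protocol.

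## 6. THE ROLE OF SMALL SWITCHING COSTS

Suppose, as in AY, that an agent switches when the gain exceeds an idiosyncratic cost. We take $\rho_e=F(g_e)$, where $F$ is a multiple of the distribution function of this cost and is the same for all channels. Thus $F$ is nondecreasing and Lipschitz, and vanishes on $(-\infty,0]$.

**DEFINITION 3:** $F$ has *exponent* $\kappa\ge1$ and *coefficient* $\lambda>0$ if it is continuously differentiable on some interval $(0,g_0)$ and $F'(g)/(\kappa g^{\kappa-1})\to\lambda$ as $g\downarrow0$.

For example, the exponent of a gamma or Weibull distribution is its shape parameter. The protocol is responsive exactly when $\kappa=1$.

**THEOREM 3:** *Let $G$ be nondegenerate. There are $\lambda_1,\lambda_2>0$, depending only on $G$, $\nu$, and $a$, such that the following hold when $F$ has exponent $\kappa$ and coefficient $\lambda$.*

*(a) Suppose that every mixed equilibrium of $G$ is fully mixed. If $\kappa<2$, or if $\kappa=2$ and $\lambda>\lambda_2$, then conditions (i)–(iii) of Theorem 2 are equivalent.*

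*(b) Suppose that $G$ is a two-player zero-sum game. If $\kappa>2$, or if $\kappa=2$ and $\lambda<\lambda_1$, then $z(t)$ converges almost surely to the equilibrium, and convergence is fast.*

In a zero-sum game with a fully mixed equilibrium, both parts apply and (iii) fails. The threshold exponent is therefore exactly 2.

The proof is in Appendix B, and it compares two rates. At distance $r$ from the equilibrium, one period displaces the state by a random fraction, of order $\lambda r^{\kappa-1}$, of that distance. The resulting dispersion is quadratic in this fraction, so it has order $\lambda^2r^{2\kappa-2}$. Against this, the depletion of the inferior strategies contracts volume at a rate of order $\lambda r^\kappa$. The ratio of the two rates is $\lambda r^{\kappa-2}$.

## 7. CONCLUSION

Aggregate shocks let a large population explore better reply paths that it would otherwise almost never take. Under responsive protocols, the same shocks amplify small departures from every mixed equilibrium of a generic game. Fast convergence then occurs exactly when better reply paths lead to strict equilibria. If very small switching costs are sufficiently rare, the population keeps the benefit of exploration and also retains convergence in zero-sum games.

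We have not treated instability at equilibria with unused strategies when $1<\kappa\le2$. Nor have we determined whether a single critical coefficient separates the two outcomes at $\kappa=2$.

## APPENDIX A: PROOFS OF THE AUXILIARY RESULTS

PROOF OF LEMMA 1: The total jump rate at state $x$ is at most $CN|x-x^*|$, and each jump has length $\sqrt2/N$. Hence $E|X^N(t)-x^*|\le\exp(Ct)|x-x^*|$. The martingale
$$X^N(t)-x-\int_0^t\sum_e\alpha_e(s)b_e(X^N(s))\,ds$$
therefore has second moment at most $C_T|x-x^*|/N$ for $t\le T$. Subtract the integral form of (1), take expected norms, and apply Grönwall's inequality. *Q.E.D.*

PROOF OF LEMMA 4: Put $r=|y(0)|$. Throughout $[0,k_0]$ we have $cr\le|y(t)|\le Cr$. We define $H$ by a bounded number of successive requirements, each with conditional probability at least $c$. All choices are made by a fixed tie-breaking rule. In the first period, require that $\alpha(1)=0$.

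The second period ensures that $|v(2)|\ge c_1r$ for a small constant $c_1$. If $|v(1)|\ge c_1r$, require an idle period. Otherwise $|w(1)|\ge cr$, so $|y_e(1)|\ge cr$ for some channel $e$ from an unused to a used strategy. Require an $e$-pulse. This adds $h\xi_e$ to $y$, where
$$|h|=|y_e(1)|\big(1-\exp(-t\rho_e(x^*))\big)\ge cr.$$
By (G2), $\xi_e\notin W$. Hence $|v(2)|\ge(c-c_1)r\ge c_1r$ if $c_1$ is small enough. From now on $w$ stays fixed, and we take $\eta$ to be the law of $w(2)$.

The mixing populations now take one turn each. The *spread* of a population is the largest value of $\ell_e(y)$ over its inner channels. By (G1), some population has spread at least $cr$, and it goes first.

Suppose that $p$ begins its turn with spread at least $cr$. Rank its used strategies by $\hat u^p$. Join the worst to the best, and join every other used strategy to whichever of these two is farther from it in payoff. Orient each edge toward the higher payoff. We obtain a spanning tree of $\dim V^p$ channels. Their vectors $\xi_e$ form a basis of $V^p$, and each has $\sigma_e\ge cr$.

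Require one pulse on each of these channels in succession. The $\sigma_e$ do not change during the turn, so $v^p$ is displaced by $\sum_et_e\sigma_e\xi_e$, where the $t_e$ are the durations. Given the past and these pulses, the new $v^p$ has density at most $Cr^{-\dim V^p}$.

If population $q$ is next, (G2) provides an inner channel $e'$ of $q$ for which $\ell_{e'}$ does not vanish on $V^p$. Since $|v^p|\le Cr$, the density bound shows that $|\ell_{e'}(y)|<c_2r$ has conditional probability at most $Cc_2$. Choose $c_2$ so that this is at most $1/2$, and exclude that event from $H$. Then $q$ begins its turn with spread at least $c_2r$.

The turns take $m$ periods in all. Each $v^p$ changes only during its own turn, so the conditional density bounds multiply to $Cr^{-m}$. *Q.E.D.*

## APPENDIX B: PROOF OF THEOREM 3

The case $\kappa=1$ is covered by Theorem 2, so let $\kappa>1$. Then $F$ is continuously differentiable near zero, and for small $g>0$,
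$$\tfrac12\lambda g^\kappa\le F(g)\le2\lambda g^\kappa,\qquad F'(g)\le2\lambda\kappa g^{\kappa-1}.$$
Unless stated otherwise, the constants in local estimates depend only on $G,\nu,a,\kappa$. The neighborhoods on which the estimates hold may depend on $F$.

### B.1. *Proof of Part (a)*

We need only show that (i) fails when (iii) fails. Let $x^*$ be a fully mixed equilibrium, so that $Y=V$ and every channel is inner. In this subsection, $y=z-x^*$ follows the exact dynamic (1).

Let $U=\{|y|<r_0\}$ with $r_0$ small, and put $\omega(y)=\lambda^2|y|^{2\kappa-2}$. On $2U$ we have
$$c_0|y|\le\max_eg_e\le C|y|,\qquad|\dot y|\le C\lambda|y|^\kappa,\qquad\omega\le1.$$
Since $\kappa>1$, we may also assume that $|y|$ varies by a factor of at most 2 along any forward or backward trajectory of duration $k_0$ that meets $U$.

Let $\mu$ be the product of Lebesgue measure on $\chi-x^*$ and the stationary law of $\alpha$. Let $P$ be the one-period transition operator of $(y,\alpha)$, and write $\operatorname{Var}f=P(f^2)-(Pf)^2$.

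**LEMMA 7:** *For every bounded measurable $f(y,\alpha)$ that vanishes for $y\notin U$,*
$$\int P(f^2)\,d\mu\le\int(1+C\lambda|y|^\kappa)f^2\,d\mu,\qquad\int\operatorname{Var}f\,d\mu\ge c\int\omega f^2\,d\mu.$$

PROOF: The divergence of $b_e$ is $-\rho_e$. For each shock path, the map $y(0)\mapsto y(1)$ is injective and its image contains $U$. When $y(1)\in U$, its Jacobian lies between $(1+C\lambda|y(1)|^\kappa)^{-1}$ and 1. A change of variables and the stationarity of the shocks give the first inequality.

For the second, put $f_0=f(\cdot,0)$. Comparing two independent shock paths, one of them idle, gives
$$\int\operatorname{Var}f\,d\mu\ge c\,\mathcal D,\qquad\mathcal D=\int E_{y,0}\big[(f(y(1),\alpha(1))-f_0(y))^2\big]dy.$$
The sets $\Gamma_e=\{y\in U\setminus\{0\}:g_e\ge c_0|y|\}$ cover $U\setminus\{0\}$. Take a line parallel to $\xi_e$ that meets $\Gamma_e$, and let $g>0$ be the constant value of $g_e$ on it. Parametrize the line by $-\log x_e$, which distorts lengths in $2U$ by bounded factors, and extend $f_0$ by zero.

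In this coordinate, an $e$-pulse is a translation by $h=tF(g)\ge c\lambda g^\kappa$, and $\Gamma_e$ occupies an interval of length $R\le Cg$. Thus
$$\lambda^2g^{2\kappa-2}(1+R/h)^2\le C.$$
The number $\lambda^2g^{2\kappa-2}$ is at least $c\omega$ on the part of the line in $\Gamma_e$, and at most $C\omega$ on the part in $U$. Multiply the inequality of Lemma 2 by this number, integrate over lines and durations, and sum over $e$. The result is
$$\int\omega f_0^2\,dy\le\frac CK\int\omega f_0^2\,dy+CK^2\mathcal D.$$
Taking $K$ large gives $\int\omega f_0^2\,dy\le C\mathcal D$.

Finally, from $\alpha(0)=0$, every value of $\alpha(1)$ has positive probability. Changing variables once more, and using $\omega\le1$ on $2U$, we obtain
$$\int\omega f^2\,d\mu\le C\int\omega(y)\,E_{y,0}\big[f(y(1),\alpha(1))^2\big]dy\le C\Big(\int\omega f_0^2\,dy+\mathcal D\Big)\le C\mathcal D.$$
*Q.E.D.*

**LEMMA 8:** *Suppose that $\kappa<2$, or that $\kappa=2$ and $\lambda$ exceeds a constant $\lambda_2(G,\nu,a)$. Let $\tau$ be the first integer $k\ge0$ with $y(k)\notin U$. If $r_0$ is small enough, then $E\tau$ is bounded over all initial conditions with $|y(0)|\ge r_0/2$.*

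PROOF: For a bounded random variable $\Xi\ge0$, Hölder's inequality and the inequality of arithmetic and geometric means give
$$(E\Xi)^{3/2}\le(E\Xi^{3/2})^{1/2}\,E\Xi^{3/4}\le E\Xi^{3/2}-\tfrac12\operatorname{Var}(\Xi^{3/4});$$
compare Latała and Oleszkiewicz (2000). Fix an integer $n\ge1$. Let $\phi(y,\alpha)=E_{y,\alpha}\min\{\tau,n\}$ and $f=\phi^{3/4}$. Then $\phi=0$ outside $U$, and $1\le\phi\le1+P\phi$ on $U$. By convexity,
$$\phi^{3/2}-\tfrac32\phi^{1/2}\le(P\phi)^{3/2}\le P(f^2)-\tfrac12\operatorname{Var}f$$
everywhere. Integrating and applying Lemma 7, we get
$$\int(c\omega-C\lambda|y|^\kappa)\phi^{3/2}\,d\mu\le\tfrac32\int\phi^{1/2}\,d\mu.$$
Now $\lambda|y|^\kappa/\omega=|y|^{2-\kappa}/\lambda$. Under either hypothesis of the lemma, the first factor on the left is therefore at least $c\omega/2$. By Hölder's inequality,
$$\int\omega\phi^{3/2}d\mu\le C\Big(\int\omega\phi^{3/2}d\mu\Big)^{1/3}\Big(\int_U\omega^{-1/2}dy\Big)^{2/3}.$$
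The last integral is finite because $\kappa-1\le1<m$. Letting $n\to\infty$ and using $\phi\le\phi^{3/2}$ gives
$$\int_U\omega(y)\,E_{y,0}\tau\,dy<\infty.\tag{11}$$

From here on, constants may depend on $F$ and $r_0$. Repeat the construction of Lemma 4 for the exact dynamic, starting in $U$ with $r=|y(0)|\in(0,1/2)$. Take the second period idle, and define spreads by the true gains. The first population has spread at least $cr$.

Suppose that a population $p$ begins its turn with spread at least a fixed power of $r$. Then the rates $\rho_e$ on its tree are at least a fixed power of $r$. The mass $x_e(1-\exp(-t\rho_e))$ moved by a pulse has derivative at least $c\rho_e$ in $t$. So the density of the new $v^p$ is at most a fixed power of $1/r$. The gain $g_{e'}$ of the next population is affine in $v^p$, with gradient bounded away from zero by (G2) and continuity. We may therefore require that $|g_{e'}|$ exceed a sufficiently high fixed power of $r$, at a loss of at most half the probability.

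It follows that a block starting in $U$ succeeds with probability at least $c$. On that event it ends with $\alpha=0$, and its endpoint has density at most $r^{-b}$ for a fixed $b$.

Since $|\dot y|\le C|y|^\kappa$, a trajectory with $|y(0)|\ge r_0/2$ satisfies $|y(t)|\ge c(1+t)^{-1/(\kappa-1)}$. Let $\zeta$ be the index of the first block that either succeeds or starts outside $U$. It has a geometric tail. If block $j$ succeeds, both the density bound and the value of $1/\omega$ at its endpoint are at most polynomial in $j$. The Markov property gives, for some $b'$,
$$E\tau\le k_0E\zeta+C\sum_{j\ge1}\mathbb P(\zeta\ge j)\,j^{b'}\int_U\omega(y)\,E_{y,0}\tau\,dy.$$
By (11), this is bounded. *Q.E.D.*

Now suppose that (iii) fails at a pure state $x$, and start there. Place a ball of the same small radius $r_0$ around each mixed equilibrium, with the doubled balls disjoint and not containing $x$. By Lemma 8, each integer time at which $z$ is outside the balls is followed by a run of integer times inside them of expected length at most some $C_1$. Among the times $0,\dots,L-1$, the expected number outside is thus at least $L/(1+C_1)$. During a period that starts outside, $r(z(t))\ge r_0/2$.

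By Lemma 1, for each integer $L$ and all large $N$, the expected fraction of $[0,L]$ on which $r(X^N(t))\ge r_0/4$ is at least $1/(2+2C_1)$. Since $X^N$ avoids $\mathcal B$, the left side of (3) is then bounded below by a positive constant independent of $L$. Hence (i) fails. *Q.E.D.*

### B.2. *Proof of Part (b)*

The equilibrium set is convex and finite, so it is a single point $x^*$. Let $A$ be the payoff matrix of player 1, and put $\psi(g)=\int_0^gF$. We first recall the Lyapunov calculation of Smith (1984) and Hofbauer and Sandholm (2009).

Select a subset of each player's strategies, and let $e$ range over the channels within these subsets. Put $\Psi=\sum_ex_e\psi(g_e)$ and $b=\sum_eb_e$, with components $b^1,b^2$. Then
$$\nabla\Psi\cdot b\le-\sum_ex_eF(g_e)\psi(g_e).\tag{12}$$
Indeed, differentiating the gains contributes $b^1\cdot Ab^2-b^2\cdot A^{\top}b^1=0$. Differentiating the masses contributes
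$$\sum_{e=(p,i,j)}x_eF(g_e)\sum_k\big[\psi(u_k^p-u_j^p)-\psi(u_k^p-u_i^p)\big],$$
where $k$ ranges over the selected strategies of $p$. When $g_e>0$, every bracket is nonpositive, and the one with $k=j$ equals $-\psi(g_e)$.

*Step 1: Local stability.* Select the strategies used at $x^*$. Let $s(x)$ be the largest gain of an inner channel, or zero if there is none. Let $q(x)$ be the total mass on unused strategies. By (G1), $s+q$ vanishes only at $x^*$. Near $x^*$, for inner $e$,
$$\Psi\ge c\lambda s^{\kappa+1},\qquad|\nabla\Psi|+|b_e|\le C\lambda s^\kappa,\qquad|D^2\Psi|+|Db_e|\le C\lambda s^{\kappa-1}.$$
Thus $h_e=\nabla\Psi\cdot b_e$ satisfies $|h_e|\le C\lambda^2s^{2\kappa}$ and $|\nabla h_e|\le C\lambda^2s^{2\kappa-1}$. Following the perturbed Lyapunov function method of Blankenship and Papanicolaou (1978), define
$$\Psi_1=\Psi+\frac1\nu\sum_{e\text{ inner}}(\alpha_e-a)h_e.$$
Near $x^*$ we have $\Psi_1\ge c\lambda s^{\kappa+1}$.

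Let $\mathcal L$ be the generator of $(z,\alpha)$. Its shock part sends $\alpha_e-a$ to $-\nu(\alpha_e-a)$, so the terms of $\mathcal L\Psi_1$ in which $h_e$ is not differentiated add up to $a\sum_eh_e$. By (12),
$$\mathcal L\Psi_1\le-c\lambda^2s^{2\kappa+1}+C\lambda^3s^{3\kappa-1}+o(1)\,q\qquad\text{as }x\to x^*.\tag{13}$$
The last term accounts for the outer channels, since $\nabla\Psi_1\to0$. If $\kappa>2$, or if $\kappa=2$ and $\lambda$ is below a constant $\lambda_1(G,\nu,a)$, the second term is at most half the size of the first near $x^*$.

For each unused strategy $k$ of either population, let $x_k$ be its mass and $\gamma_k>0$ its payoff shortfall at $x^*$. Fix a channel $e(k)$ from $k$ to a used strategy. Put
$$\Psi_2=\sum_{k\text{ unused}}x_k(\gamma_k-\epsilon\alpha_{e(k)}).$$
Choose $\epsilon>0$ smaller than half of every positive difference among the numbers $0$ and $\gamma_k$, and such that $\epsilon\nu<F(\gamma_k)\gamma_k/4$ for all $k$.

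Flows to strategies with a smaller shortfall then decrease $\Psi_2$. Other flows out of unused strategies have rates $o(1)$. The shock part of $\mathcal L\Psi_2$ is $\epsilon\nu\sum_kx_k(\alpha_{e(k)}-a)$, and near $x^*$ the flow through $e(k)$ contributes at most $-\epsilon\nu x_k\alpha_{e(k)}$. Therefore
$$\mathcal L\Psi_2\le(-\epsilon\nu a+o(1))\,q.$$
Together with (13), this gives
$$\mathcal L(\Psi_1+\Psi_2)\le-c_F(s^{2\kappa+1}+q)$$
on a small ball $U$ around $x^*$, for some $c_F>0$.

Stopped on exit from $U$, the sum $\Psi_1+\Psi_2$ is a nonnegative supermartingale. It tends to zero at $x^*$ and is bounded away from zero on the boundary of $U$. From a smaller ball $U'$, the process therefore remains in $U$ forever with probability at least $1/2$. On that event, $\int_0^\infty(s^{2\kappa+1}+q)\,dt$ is almost surely finite. Since $z$ is Lipschitz in time, it converges to $x^*$.

*Step 2: Global convergence.* Apply (12) with all strategies selected. Both $\Psi$ and the sum on the right vanish only at $x^*$. So the flow with all channels open brings every state into $U'$ at some common time $T$. With probability bounded away from zero, all channels are open throughout $[1,1+T]$. The probability of convergence to $x^*$ is thus bounded away from zero over all initial conditions. By the Markov property and Lévy's zero–one law, it equals 1.

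*Step 3: Fast convergence.* We claim that $L^{-1}\int_0^LE\,d(z(t))\,dt\to0$ uniformly in the initial condition. The process $(z,\alpha)$ is Feller on a compact space. If the claim failed, a weak limit of expected occupation measures would be an invariant probability under which $d$ has positive mean. Step 2 rules this out.

Given $\varepsilon$, the claim and Lemma 1 provide $L_0$ and $N_0$ such that the left side of (3) is at most $\varepsilon/2$ for $L=L_0$, all $N\ge N_0$, and all initial conditions. Cover $[0,L]$ by $\lceil L/L_0\rceil$ intervals of length $L_0$ and use the Markov property. This gives (3) for all $L\ge L_0$. *Q.E.D.*

If all channels are permanently open, (12) gives uniform convergence of $z$ for every $\kappa\ge1$, and the last paragraph applies unchanged. This proves the first assertion of Corollary 1.

## APPENDIX C: PROOF OF PROPOSITION 1

Harsanyi (1973) proved that almost every finite game has finitely many equilibria, that at each of them every best reply is used, and that the Jacobian of the indifference conditions on the support is nonsingular. This is (G1). A balanced state at which exactly one population mixes requires a payoff tie against a pure profile, and such ties occur on a null set of games.

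For the rest of (G2), fix the supports, an inner channel $e$ of a population $p$, and a channel $e'$ of a population $q\ne p$. The states with these supports form a set of dimension $m=\dim V$. At each such state $x$, balance imposes $m$ independent linear equations on the payoffs. Those for player $p$ have coefficient tensors $\xi\otimes x^q\otimes x^{-pq}$, where $\xi$ ranges over a basis of $V^p$ and $x^{-pq}$ is the product distribution of the other populations.

The equation $\ell_e(\xi_{e'})=0$ has coefficient tensor $\xi_e\otimes\xi_{e'}\otimes x^{-pq}$. It is independent of the others, because $x^q$ and $\xi_{e'}$ are linearly independent. The pairs of a game and a state that satisfy all $m+1$ equations therefore form a semialgebraic set of dimension less than that of the space of games. Its projection on that space is null. There are finitely many choices of supports and channels, so (G2) holds almost everywhere.

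For zero-sum games, almost every payoff matrix $A$ has distinct entries and satisfies $A_{ik}-A_{il}-A_{jk}+A_{jl}\ne0$ for all $i\ne j$ and $k\ne l$. This gives (G2). Also, for almost every $A$, all matrices of the forms
$$\begin{pmatrix}A_{IJ}&\mathbf 1\end{pmatrix}\quad(|I|=|J|+1),\qquad\begin{pmatrix}A_{IJ}&\mathbf 1\\ \mathbf 1^{\top}&0\end{pmatrix}\quad(|I|=|J|)$$
are nonsingular, and likewise for $A^{\top}$. The first condition implies that a mixed strategy with support of size $k$ has at most $k$ pure best replies. Equilibrium supports therefore have equal size and contain all best replies. The second condition then gives the injectivity required in (G1), and at most one equilibrium for each pair of supports. *Q.E.D.*
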